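# Erasure and recovery of backpropagated errors in fully plastic dendritic microcircuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dendritic microcircuits have been proposed as a way for cortex to backpropagate errors using local plasticity that is never switched off. The supporting theory assumes that lateral inhibition already cancels top-down feedback, and it treats this calibration separately from learning. Here we analyse the two together. We first prove that the proposed inhibitory rule works against learning. If the last hidden area has at least as many neurons as there are stimuli, then for almost all parameters either the solution is unstable, or everything that earlier areas learn about a small change of task is undone to leading order. If that area is narrow and the output area is wide, solutions have a basin of measure zero. We then prove that the same anatomy does implement backpropagation when lateral plasticity saturates, top-down synapses learn from background noise, and the teacher acts less than half of the time. This holds for nonlinear networks of any depth with weak feedback, in continuous time, from arbitrary initial weights, with every synapse plastic and with no signal announcing the teacher. The threshold of one half is sharp: no mechanism in the hidden areas can give the same guarantee once it is reached.

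## Introduction

A synapse deep in a sensory hierarchy needs to know how it contributed to an error made several areas away. Artificial networks obtain this information from the backpropagation algorithm (backprop; Rumelhart et al., 1986). Many recent models assign the corresponding computation in the brain to dendrites (reviewed by von Hünerbein et al., 2026).

In the model of Sacramento et al. (2018a,b), interneurons learn to cancel the top-down input that the network itself generates. The remainder, left on the apical dendrites of pyramidal cells, serves as the error. The appeal of this proposal is that it needs no separate learning phases. Its authors showed that a calibrated circuit with symmetric weights approximates backprop, and they studied each lateral plasticity rule in isolation. They left open what happens when the rules act together.

There is a reason to expect trouble. The apical potential has two jobs. It tells the bottom-up synapses that the network's output is wrong, and it tells the inhibitory synapses that their calibration is wrong. Neither kind of synapse is told which reading applies.

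Here we show that this conflict defeats the original rules, and we determine when it can be resolved. Under the original rules, inhibition eventually withdraws the credit that hidden neurons have received, even if it learns very slowly (Theorem 1). Saturating lateral rules make inhibition follow the median of the top-down input instead of its mean. With these rules the fully plastic circuit calibrates itself and follows backprop whenever the teacher is silent most of the time (Theorem 2). That condition cannot be weakened (Theorem 3).

## Results

The equations and standing assumptions are collected in the Methods. All proofs are given in the Supplementary information (SI).

### The microcircuit has to calibrate itself while it learns

The network has an input area $0$, hidden areas $1,\dots,N-1$ and an output area $N$. Area $k$ contains $n_k$ pyramidal neurons, with somatic potentials $u_k$ and rates $r_k=\phi(u_k)$. Their basal dendrites have potentials $v_k=W_k\hat r_{k-1}$, where the hat appends a constant input that provides a threshold.

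Each hidden area also contains interneurons, with somatic potentials $u_k^{\rm I}$, dendritic potentials $z_k=V_k\hat r_k$ and rates $q_k=\phi(u_k^{\rm I})$. Top-down weights $B_k$ and inhibitory weights $C_k$ set the apical potentials

$$a_k=B_kr_{k+1}-C_kq_k. \tag{1}$$

A parameter $\lambda$ sets the strength of the apical input to the soma, of the top-down nudging of interneurons, and of the teacher. The variable $s(t)\in\{0,1\}$ records whether the teacher is acting on the output area. It appears in no plasticity rule.

The circuit is called *self-predicting* if $V_k=W_{k+1}$ and $C_k=B_k$. The apical dendrites of such a circuit are silent in the absence of a teacher. To reach this state, the inhibitory weights follow a homeostatic rule of the kind introduced by Vogels et al. (2011),

$$\dot C_k=\eta_k^{\rm A}\,\psi(a_k)\,q_k^T. \tag{2}$$

The original model has $\psi(a)=a$.

### Homeostatic inhibition erases learning in hidden areas

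For $\psi(a)=a$, integrating Eq. 2 gives

$$\int_0^T a_kq_k^T\,dt=\frac{C_k(T)-C_k(0)}{\eta_k^{\rm A}}. \tag{3}$$

Suppose that the top-down weights are fixed and that the circuit is self-predicting both before and after a period of learning. Then the right-hand side is zero, whatever the value of $\eta_k^{\rm A}>0$. Every apical deflection must be repaid by deflections of the opposite sign. The bottom-up weights integrate the same signal, so the repayment drives them back.

To make this precise we use the setting in which Sacramento et al. analysed their rules. The potentials are at steady state, there is no noise, the teacher is always on, and the original updates (Eqs. 2 and 9) are summed over $P$ stimuli. The top-down weights are fixed and arbitrary. We allow any smooth $\psi$ with $\psi(0)=0<\psi'(0)$. Write $\theta=(W,V,C)$, and let $R_k$ and $\hat R_k$ be the matrices whose columns are the feedforward rates $r_k$ and $\hat r_k$ for the $P$ stimuli.

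**Theorem 1.** *Let $\theta^*$ be a self-predicting state that fits $P$ targets exactly, and suppose that $R_k$ and $\hat R_k$ have maximal rank at $\theta^*$ for $1\le k\le N$. For almost every choice of $\lambda\in(0,1)$ and of positive learning rates, the following hold.*

*(a) Let $n_{N-1}\ge P$. Then either $\theta^*$ is linearly unstable, or the following happens after every sufficiently small change of the targets, of size $\delta$. The circuit started at $\theta^*$ converges to zero error, and*

$$W_k(\infty)-W_k^*=O(\delta^2)\qquad\text{for all }k\le N-2. \tag{4}$$

*If $n_N\ge P$, then Eq. 4 also holds for $k=N-1$.*

*(b) Let $n_{N-1}+1<P\le n_N$. Suppose that some change of the hidden weights has a first-order effect on the outputs that no change of $W_N$ can reproduce. Then $\theta^*$ has a neighbourhood $\mathcal U$ such that the initial conditions whose trajectories stay in $\mathcal U$ and approach zero error form a set of measure zero.*

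*In both cases $\theta^*$ is stable for a nonempty open set of parameters.*

Backprop behaves differently in both cases. In case (a), its first-order weight change is the smallest one that fits the new targets, and this generically moves every area by an amount of order $\delta$. The circuit retains no first-order change in the areas covered by Eq. 4. Lowering $\eta_k^{\rm A}$ can delay this outcome but cannot prevent it. The single-association task used to illustrate the original model has $P=1$, so there the conclusion covers every hidden area.

In case (b), for analytic $\phi$, gradient descent reaches zero error from a whole neighbourhood of $W^*$, by the Łojasiewicz inequality (Absil and Kurdyka, 2006). In the circuit, *every* nearby setting of the hidden weights belongs to an equilibrium, because inhibition can absorb whatever error remains. A logistic network with one input, one hidden and three output neurons, trained on three stimuli, already provides an example (SI).

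### Saturating lateral plasticity yields backprop from any initial state

A linear rule sets inhibition to the mean top-down input, and that mean includes the teacher's contribution. A rule that responds only to the sign of the mismatch finds the median. If the teacher is absent most of the time, the median is the untaught input, which is exactly what should be cancelled.

We therefore keep the anatomy and the bottom-up rule, and let the two lateral rules saturate at the amplitude $\sigma$ of the background noise. The top-down synapses learn from that noise, using a variant of the weight mirror of Akrout et al. (2019):

$$
\begin{aligned}
\dot W_k&=\eta\,G_k,\qquad G_k=\lambda^{-(N-k+1)}\big(\phi(u_k)-\phi(v_k)\big)\hat r_{k-1}^T,\\
\dot V_k&=\sigma^2\tanh\!\big((u_k^{\rm I}-z_k)/\sigma\big)\,\hat r_k^T,\\
\dot C_k&=\sigma^2\tanh(a_k/\sigma)\,q_k^T,\\
\dot B_{k,ji}&=\sigma^3\,\xi_{k,j}\,\big(u_{k+1,i}-B_{k,ji}\,r_{k,j}\big).
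\end{aligned}\tag{5}
$$

Here $\xi_{k,j}$ is the noise current of the postsynaptic cell, and $u_{k+1,i}=\phi^{-1}(r_{k+1,i})$ is a function of the presynaptic rate. All four rules are local and always on. They run concurrently with the recurrent membrane dynamics, which have time constant $\tau$. Each weight is confined to an interval $[-M,M]$, with $M$ arbitrary.

Stimuli and teaching signals arrive in trials of unit length, and they may be chosen adversarially from the network's history. A stream has *duty cycle at most $p$* if the teacher acts for an expected fraction at most $p$ of each trial, given the past and the current example (Methods). This covers occasional labelled examples, as well as feedback that arrives briefly in every trial.

Let $b_k$ be the error that backprop assigns to area $k$ at the current forward weights, so that $b_N$ is the output error. Let $G_k^{\rm bp}$ be the backprop update, which is zero while the teacher is absent (Eq. 10). We write

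$$\langle X\rangle=\frac1T\,\mathbb E\int_0^T|X(t)|\,dt.$$

**Theorem 2.** *Let $p<1/2$. There are constants $\lambda_0,K>0$, depending only on $p$, $M$, $\phi$ and the network dimensions, with the following property. Take*

$$0<\lambda\le\lambda_0,\qquad 0<\sigma\le\lambda^{2N},\qquad 0<\tau\le\sigma^2,\qquad 0\le\eta\le\sigma^6 .$$

*Then for all initial weights, every stream of duty cycle at most $p$, every integer $T\ge\sigma^{-5}$ and all $1\le k\le N$, the circuit with the rules in Eq. 5 satisfies*

$$\big\langle\lambda^{k-N}a_k-s\,b_k\big\rangle+\big\langle G_k-G_k^{\rm bp}\big\rangle\;\le\;K\big(\lambda\langle b_N\rangle+\sqrt\sigma\big). \tag{6}$$

The norm is inside the average, so the circuit reproduces backprop example by example. The average also includes the initial period, during which the circuit is not yet calibrated. The feedback strength $\lambda$ sets the relative accuracy, and the absolute term can be made arbitrarily small at fixed $\lambda$.

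The theorem places no condition on the number of stimuli or on the rank of the activity. The lateral weights need not approach their self-predicting values. They only have to act correctly on the activity that occurs.

**Corollary.** *Assume the hypotheses of Theorem 2, with $\eta>0$.*

*(a) Let $W^{\rm bp}$ follow online backprop, $\dot W^{\rm bp}=\eta\,G^{\rm bp}(W^{\rm bp},t)$, with the same stream, weight bounds and initial forward weights. Then*

$$\mathbb E\sup_{t\le T}|W(t)-W^{\rm bp}(t)|\le K\lambda\,\eta T\,e^{K\eta T}.$$

*(b) Suppose that each trial is drawn from a fixed distribution, independently of the past, and that the mean backprop update is $-\nabla\mathcal L(W)$. Choose $\nu$ uniformly from $\{0,\dots,T-1\}$. Then there is an admissible weight configuration $\tilde W$, determined by $W(\nu)$, such that*

$$\mathbb E\Big[|W(\nu)-\tilde W|^2+|\nabla_{\rm pr}\mathcal L(\tilde W)|^2\Big]\le K\Big(\lambda+\frac1{\eta T}\Big).$$

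*Here $\nabla_{\rm pr}$ is the gradient with the components blocked by the weight bounds removed.*

Thus the circuit follows the learning trajectory of backprop for any fixed amount of learning $\eta T$. Over unlimited time, it spends most trials close to nearly stationary points of the true loss.

An environment that always supplies a teacher is covered too, provided that the teaching synapses are unreliable. Suppose each output neuron receives its teaching current on a given trial with probability $\pi<1/(2n_N)$, independently of the others. Most trials are then untaught, and the mean of $G^{\rm bp}$ is $\pi$ times the full backprop update (Methods). The neurons need not coordinate.

### The threshold of one half is sharp

Theorem 2 is uniform in $\eta$ and includes $\eta=0$. To show that its hypotheses are needed, it is therefore enough to consider frozen forward weights.

**Theorem 3.** *Fix a stimulus, a hidden area $k$ and frozen forward weights. Suppose that the feedforward potential of the first output neuron has a nonzero gradient with respect to $r_k$.*

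*(a) Replace the hidden areas, the interneurons and their plasticity by an arbitrary causal mechanism, possibly random. The mechanism observes $u_N$, chooses $r_{N-1}$, and produces an estimate $\tilde b(t)$ of $s\,b_k$. It may know the stimulus, the noise and all forward weights except the output thresholds. There are two settings of the output thresholds and the teacher, both of duty cycle $1/2$, such that for every $T$*

$$\langle\tilde b-s\,b_k\rangle\ge c$$

*in at least one of them. The constant $c>0$ does not depend on the mechanism or on $\lambda\in(0,1)$, $\sigma$ and $\tau$.*

*(b) Let $\phi>0$. Suppose that $C_k$ obeys Eq. 2 with $\psi(a)=a$, at any positive rate and without clipping, and that $C_k$ and the potentials remain bounded by a constant $M'$. Whatever the rules for $V$ and $B$, for each $p\in(0,1]$ there is a teacher of duty cycle $p$ for which*

$$\liminf_{T\to\infty}\big\langle\lambda^{k-N}a_k-s\,b_k\big\rangle\ge c'p .$$

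*The constant $c'>0$ depends only on the stimulus, the forward weights, $\phi$ and $M'$.*

Together, Theorems 2 and 3(a) show that the guarantee in Eq. 6 can be given for all streams of duty cycle at most $p$ if and only if $p<1/2$. Part (b) shows that making the teacher rare does not rescue the linear rule. Its discrepancy remains a fixed fraction of the signal, whose mean size is itself proportional to $p$.

## Discussion

A circuit that computes errors by subtraction must learn what to subtract while errors are present. We have shown that the form of the lateral rule decides whether it can do so. Linear homeostasis treats a consistent error as a miscalibration and removes it. Saturating homeostasis can disregard the error, provided that untaught activity is in the majority.

**Experimental predictions.**

(1) *Reversal of early plasticity.* Under linear homeostasis, an apical deflection caused by a small change of task should be followed by one of the opposite sign. Changes in early areas should recede while the new behaviour is retained.

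(2) *Saturation of inhibitory plasticity.* In the circuit of Theorem 2, the change at an inhibitory synapse depends on the direction and duration of a dendritic deflection. It depends little on the amplitude, once that exceeds the noise level.

(3) *Sparse teaching.* In that circuit, instructive input should be absent most of the time, even for stimuli on which the animal still makes errors.

**Comparison to previous approaches.** Greedy et al. (2022) found numerically that dendritic microcircuits deteriorate with depth, and less so in an idealized version of the circuit. For their burst-based model, which uses a rule analogous to Eq. 2, they established calibration in the absence of a teacher and observed poorer alignment in its presence. Theorems 1 and 3(b) identify an obstruction consistent with these observations.

Later work removed the relaxation delay (Haider et al., 2021) and used noise to learn feedback weights during ongoing activity (Meulemans et al., 2022; Max et al., 2024). The alignment analysis of Max et al. holds the forward weights fixed, and it gives a transpose weighted by input-dependent gains. To our knowledge, no earlier theorem follows the coupled nonlinear microcircuit from uncalibrated weights while the teacher acts and all four classes of synapse learn. Two-phase models also use untaught activity (Guerguiev et al., 2017; Payeur et al., 2021), but their plasticity is scheduled according to the phase. No such schedule exists here.

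Several ingredients come from other work. Eq. 3 is the integral feedback identity behind perfect adaptation (Yi et al., 2000). Sign-error learning is classical in adaptive filtering (Gersho, 1984). Its tolerance of corrupted targets is known in robust regression (Pesme and Flammarion, 2020; Diakonikolas et al., 2021), and the symmetry behind Theorem 3(a) is the usual reason why breakdown points cannot exceed one half (Donoho and Huber, 1983). Recovering forward weights from fluctuations follows Akrout et al. (2019); see also Ikemoto (2026). The additional difficulty here is that each regression changes the inputs and targets of all the others, and must be accurate relative to a signal of size $\lambda^{N-k}$.

**Limitations.** Theorem 1 is local, its constants depend on the learning rates, and it requires an area at least as wide as the number of stimuli. It does not contradict the MNIST results of Sacramento et al., which used many more stimuli and, in the deeper network, kept $C_k$ fixed.

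Theorem 2 concerns modified rules. It requires weak feedback and widely separated time scales. Its time bound grows at least exponentially with depth, and we have not optimized the exponents. The model retains one-to-one nudging of interneurons and does not impose Dale's law. Theorem 3(a) does not exclude schemes that require $\eta>0$ and infer the error from the drift of the output weights.

## Methods

**Neuron and network model.** Let $N\ge2$. The transfer function $\phi$ is smooth and acts componentwise. We assume that $\phi'>0$ and that $\phi'$ and $\phi''$ are bounded, as holds for the logistic and soft rectifying functions. Hidden area $k$ has $n_{k+1}$ interneurons. The input rates are $r_0=x$, and the potentials obey

$$\tau\dot u_k=-u_k+v_k+\lambda a_k+\sigma\xi_k\qquad(1\le k\le N), \tag{7}$$

$$\tau\dot u_k^{\rm I}=-u_k^{\rm I}+(1-\lambda)z_k+\lambda u_{k+1}\qquad(1\le k<N). \tag{8}$$

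For hidden areas $a_k$ is given by Eq. 1. For the output area we put $a_N=s\,g(u_N)$, where $g$ is the teaching current. A conductance-based teacher has $g(u)=u^{\rm trgt}-u$.

This is the circuit of Sacramento et al., with attenuation factors absorbed into the weights, one time constant and one coupling parameter. Our $W_k$, $V_k$, $B_k$ and $C_k$ correspond to their $W^{\rm PP}_{k,k-1}$, $W^{\rm IP}_{k,k}$, $W^{\rm PP}_{k,k+1}$ and $-W^{\rm PI}_{k,k}$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\odot$ for the entrywise product.

**Original synaptic plasticity.** The original rules are Eq. 2 and the dendritic prediction rules (Urbanczik and Senn, 2014)

$$\dot W_k=\eta_k\big(\phi(u_k)-\phi(v_k)\big)\hat r_{k-1}^T,\qquad \dot V_k=\eta_k^{\rm I}\big(\phi(u_k^{\rm I})-\phi(z_k)\big)\hat r_k^T. \tag{9}$$

In Theorem 1 we take $\tau=\sigma=0$, $s\equiv1$ and conductance-based teachers. We use the branch of steady states that passes through the feedforward state at $\theta^*$. It is smooth and locally unique for all but finitely many $\lambda$ (SI). Linear instability means that the Jacobian of the weight dynamics has an eigenvalue with positive real part.

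**Reference algorithm.** Let $u_k^0=W_k\hat r^0_{k-1}$ and $r_k^0=\phi(u_k^0)$ be the feedforward activities, with $r^0_0=x$. Let $W_k'$ be $W_k$ without its threshold column. Backprop is defined by

$$b_N=g(u_N^0),\qquad b_k=W_{k+1}'^{\,T}\big(\phi'(u^0_{k+1})\odot b_{k+1}\big),\qquad G_k^{\rm bp}=s\,\big(\phi'(u_k^0)\odot b_k\big)(\hat r^0_{k-1})^T. \tag{10}$$

If $\phi'(u)\odot g(u)=-\nabla\ell(u)$ for a loss $\ell$, then $G_k^{\rm bp}=-s\,\partial\ell(u^0_N)/\partial W_k$.

**Input streams.** Trial $\nu=0,1,\dots$ occupies the time interval $[\nu,\nu+1)$. It has a stimulus with $|x_\nu|\le M$ and an $M$-Lipschitz teaching current with $|g_\nu(0)|\le M$. The teacher acts during a subinterval $I_\nu$, which may be empty or may be the whole trial.

Let $\mathcal F_\nu$ be the information contained in the history before the trial together with $(x_\nu,g_\nu)$. Duty cycle at most $p$ means

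$$\mathbb E\big[\,|I_\nu|\;\big|\;\mathcal F_\nu\big]\le p\qquad\text{for every }\nu. \tag{11}$$

The noise currents are constant within a trial. They are independent fair signs, and they are independent of $(\mathcal F_\nu,I_\nu)$. The initial potentials are bounded by $M$.

Unreliable teaching synapses fit this description as follows. First draw the set of transmitting synapses, conditioned on being nonempty, and include it in $g_\nu$. Then let $I_\nu$ be the whole trial with probability $1-(1-\pi)^{n_N}\le n_N\pi$, and empty otherwise. Since Eq. 10 is linear in $g$, the mean update is multiplied by $\pi$.

**Weight bounds.** In Eq. 5, the velocity of a weight at $\pm M$ is set to zero if it points outwards. Projected equations of this kind with a Lipschitz drive have unique absolutely continuous solutions (Dupuis and Nagurney, 1993). If a weight $w$ has unclipped drive $f$, then at almost every time

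$$(w-w^\circ)(\dot w-f)\le0\qquad\text{for all }w^\circ\in[-M,M]. \tag{12}$$

## Supplementary information

For each hidden area, define the two calibration errors

$$m_k=(W_{k+1}-V_k)\hat r_k,\qquad c_k=(B_k-C_k)q_k .$$

At any noise-free steady state, Eqs. 1, 7 and 8 give

$$
\begin{aligned}
u_k^{\rm I}-z_k&=\lambda(m_k+\lambda a_{k+1}),\\
u_{k+1}-u_k^{\rm I}&=(1-\lambda)(m_k+\lambda a_{k+1}),\\
a_k&=c_k+B_k\big(\phi(u_{k+1})-\phi(u_k^{\rm I})\big).
\end{aligned}\tag{S1}
$$

### Supplementary analysis of the original rules (Theorem 1)

We use the stable manifold theorem for manifolds of equilibria (Hirsch et al., 1977; Fenichel, 1979), in the following form.

**Fact.** *Let a smooth vector field vanish on a smooth submanifold $\mathcal E$ of codimension $D$. Suppose that its Jacobian at $e^*\in\mathcal E$ has $D$ eigenvalues off the imaginary axis, of which $D_s$ have negative real part. Then every forward trajectory that stays in a sufficiently small neighbourhood of $e^*$ converges to a point $e\in\mathcal E$ and lies in a $D_s$-dimensional disc $S(e)$. These discs form a $C^1$ family. If $D_s=D$, every trajectory starting within a small distance $\delta$ of $e^*$ converges to a point of $\mathcal E$, and its distance from that point is at most $K\delta\exp(-\omega t)$, for fixed $K,\omega>0$.*

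**Steady states.** At $\theta^*$, the state $u_k=u_k^0$, $u_k^{\rm I}=u^0_{k+1}$ solves the steady-state equations for every $\lambda$. The derivative of these equations with respect to the potentials is polynomial in $\lambda$. At $\lambda=0$ it is triangular and invertible. For all but finitely many $\lambda$, the implicit function theorem therefore gives a locally unique steady state that depends smoothly on the weights and targets. Its first derivatives at $\theta^*$ are rational in $\lambda$ and regular at $\lambda=0$.

Let $\Phi_k$ be the $n_k\times P$ matrix of slopes $\phi'(u_k^0)$ at $\theta^*$, and let $U$ be the matrix of targets. The ranks $\rho_k$ of $R_k$ and $\hat\rho_k$ of $\hat R_k$ are maximal, and hence constant near $W^*$. Put

$$D=n_N\hat\rho_{N-1}+\sum_{k=1}^{N-1}\big(n_{k+1}\hat\rho_k+n_k\rho_{k+1}\big).$$

**Every nearby hidden configuration extends to an equilibrium.** In case (a), choose any hidden weights and targets near the original ones, and impose

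$$W_N\hat R_{N-1}=U,\qquad (W_{k+1}-V_k)\hat R_k=0,\qquad (B_k-C_k)R_{k+1}=0 \tag{S2}$$

for $1\le k<N$. The first equation is solvable because $\hat\rho_{N-1}=P$. For fixed hidden weights and targets, Eq. S2 consists of $D$ independent affine conditions. It therefore defines a smooth manifold of codimension $D$, whether the targets are held fixed or treated as additional variables. On this manifold the feedforward state is steady, all $a_k$, $m_k$ and $c_k$ vanish, and no weight changes.

In case (b), keep the targets fixed and choose any hidden weights near the original ones. Impose the last two conditions of Eq. S2 for $k\le N-2$. We construct an equilibrium in which all hidden apical potentials vanish. The hidden activity is then feedforward, and $u_N=(v_N+\lambda u^{\rm trgt})/(1+\lambda)$.

With these activities, the derivative of $\dot W_N$ with respect to $W_N$ at $\theta^*$ is a negative multiple of

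$$X\mapsto\big(\Phi_N\odot(X\hat R_{N-1})\big)\hat R_{N-1}^T .$$

This map is positive definite, since $\hat R_{N-1}$ has full row rank. So $\dot W_N=0$ determines $W_N$ locally as a smooth function of the hidden weights. The derivative of $\dot V_{N-1}$ with respect to $V_{N-1}$ is a negative multiple of the same map, so $\dot V_{N-1}=0$ then determines $V_{N-1}$.

Finally, require $C_{N-1}q_{N-1}=B_{N-1}r_N$ for all $P$ stimuli. The matrix of rates $q_{N-1}$ is close to $R_N$ and has rank $P$. This gives $n_{N-1}P$ independent, solvable conditions on $C_{N-1}$, which make $a_{N-1}=0$. By Eq. S1 the lower apical potentials vanish too, so the assumed activities are indeed the steady state. We have constructed a manifold $\mathcal E$ of equilibria through $\theta^*$, of codimension $D$, on which the hidden weights are free coordinates.

**The transverse eigenvalues avoid the imaginary axis.** Use $\lambda$ and the rates $\tilde\eta_k=\lambda\eta_k$, $\tilde\eta_k^{\rm I}=\lambda\eta_k^{\rm I}$ and $\eta_k^{\rm A}$ as parameters. The linearized updates at $\theta^*$ are sums over stimuli of

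$$\tilde\eta_k\,(\phi'\odot \mathrm da_k)\,\hat r_{k-1}^T,\qquad \tilde\eta_k^{\rm I}\,\big(\phi'\odot(\mathrm du_{k+1}-\mathrm dz_k)\big)\hat r_k^T,\qquad \eta_k^{\rm A}\psi'(0)\,\mathrm da_k\,r_{k+1}^T .$$

The Jacobian is thus rational in the parameters and regular at $\lambda=0$. It annihilates the tangent space of the equilibrium manifold. Its characteristic polynomial is therefore $\zeta^{\dim\theta-D}\chi(\zeta)$, with $\chi$ monic of degree $D$. By rationality, this factorization extends to $\lambda=0$ and to zero rates.

Evaluate it at $\lambda=0$, with $\tilde\eta_1=\dots=\tilde\eta_{N-1}=0$ and the other rates equal to one. Order the variables as hidden weights, $W_N$, the $V_k$, and the $C_k$. The Jacobian is then block triangular. Its first diagonal block is zero, and the others are

$$X\mapsto-\big(\Phi_N\odot(X\hat R_{N-1})\big)\hat R_{N-1}^T,\qquad X\mapsto-\big(\Phi_{k+1}\odot(X\hat R_k)\big)\hat R_k^T,\qquad X\mapsto-\psi'(0)XR_{k+1}R_{k+1}^T .$$

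These maps are symmetric and negative semidefinite, and their ranks add up to $D$. All roots $\zeta_i$ of $\chi$ are therefore negative at this parameter value. They keep negative real parts at nearby positive parameters, which by the Fact proves the stability assertion.

The product $\prod_{i\le j}(\zeta_i+\zeta_j)$ is symmetric in the roots, so it is a rational function of the parameters. We have just found a point where it is nonzero, so it is nonzero almost everywhere. A root on the imaginary axis would make it vanish, because $\chi$ is real. The Fact therefore applies for almost all parameters.

**Proof of (a).** Suppose that $\theta^*$ is not linearly unstable. Adjoin the targets as variables with $\dot U=0$, which adds only zero eigenvalues. By the Fact, after a change of size $\delta$ the weights converge to a state satisfying Eq. S2, and

$$|\theta(t)-\theta(\infty)|\le K\delta\exp(-\omega t).$$

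The signals $a_k$, $m_k$ and $c_k$ vanish at the limit, so they obey bounds of the same form. Let $\bar a_k$, $\bar m_k$ and $\bar c_k$ be their integrals over $[0,\infty)$, arranged with one column per stimulus. Write $\Delta$ for the total change of a weight and $\simeq$ for equality up to $O(\delta^2)$. Activity matrices now refer to $\theta^*$.

All activities stay within $O(\delta)$ of their original values. Integrating the plasticity rules and Eq. S1 therefore gives

$$\Delta W_k\simeq\tilde\eta_k(\Phi_k\odot\bar a_k)\hat R_{k-1}^T, \tag{S3}$$

$$\Delta V_k\simeq\tilde\eta_k^{\rm I}\big(\Phi_{k+1}\odot(\bar m_k+\lambda\bar a_{k+1})\big)\hat R_k^T, \tag{S4}$$

$$\Delta C_k\simeq\eta_k^{\rm A}\psi'(0)\,\bar a_kR_{k+1}^T, \tag{S5}$$

$$\bar a_k\simeq\bar c_k+(1-\lambda)B_k\big(\Phi_{k+1}\odot(\bar m_k+\lambda\bar a_{k+1})\big). \tag{S6}$$

The initial state is self-predicting and the final state satisfies Eq. S2. Hence

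$$(\Delta W_{k+1}-\Delta V_k)\hat R_k\simeq0,\qquad \Delta C_kR_{k+1}\simeq0. \tag{S7}$$

Next, since $c_k(\infty)=0$,

$$c_k(t)=\big(C_k(\infty)-C_k(t)\big)q_k(t)+\big(B_k-C_k(\infty)\big)\big(q_k(t)-q_k(\infty)\big).$$

The second term is $O(\delta^2\exp(-\omega t))$. Integrating, and treating $m_k$ in the same way, we find matrices $X_k$ and $Y_k$ such that

$$\bar m_k\simeq X_k\hat R_k,\qquad \bar c_k\simeq Y_kR_{k+1}. \tag{S8}$$

We use the following observation three times. For a fixed matrix $R$ and a fixed matrix $\Phi$ with positive entries,

$$ZR^TR\simeq0\ \Rightarrow\ ZR^T\simeq0,\qquad \big(\Phi\odot(XR)\big)R^T\simeq0\ \Rightarrow\ XR\simeq0. \tag{S9}$$

With exact equalities, these implications follow by taking the inner product with $Z$ or with $X$. The approximate versions follow because fixed linear maps with $\ker L_1\subseteq\ker L_2$ satisfy $|L_2X|\le K|L_1X|$.

Eqs. S5, S7 and S9 give

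$$\bar a_kR_{k+1}^T\simeq0\qquad\text{for every hidden area }k. \tag{S10}$$

If $R_{k+1}$ has rank $P$, it follows that $\bar a_k\simeq0$.

This conclusion passes to all earlier areas, whatever their widths. Suppose that $\bar a_{k+1}\simeq0$. Then $\Delta W_{k+1}\simeq0$ by Eq. S3, and so $\Delta V_k\hat R_k\simeq0$ by Eq. S7. Eqs. S4, S8 and S9 now give $\bar m_k\simeq0$. By Eqs. S6 and S8, $\bar a_k\simeq Y_kR_{k+1}$. Eq. S10, together with Eq. S9 for $\Phi$ equal to all ones, then gives $\bar a_k\simeq0$.

Start this induction at $k=N-2$ if $N\ge3$, or at $k=N-1$ if $n_N\ge P$. Eq. S3 yields Eq. 4. ∎

**Proof of (b).** Let $\Pi$ be the orthogonal projection of $\mathbb R^P$ onto the kernel of $\hat R_{N-1}$. It is a smooth function of the hidden weights. Zero error requires $U=W_N\hat R_{N-1}$, and hence $U\Pi=0$. Differentiating $\hat R_{N-1}\Pi=0$ at $\theta^*$ gives

$$\mathrm d(U\Pi)=-W_N\,(\mathrm d\hat R_{N-1})\,\Pi .$$

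This is nonzero exactly when $W_N\,\mathrm d\hat R_{N-1}$ is not of the form $X\hat R_{N-1}$. By hypothesis, that is the case in some direction of the hidden weights. Near $\theta^*$, the zero-error points of $\mathcal E$ therefore lie in a hypersurface $\mathcal H$ of $\mathcal E$.

By the Fact, a trajectory that stays near $\theta^*$ and approaches zero error lies in $\bigcup_{e\in\mathcal H}S(e)$. This set is a $C^1$ image of a manifold of dimension at most $\dim\mathcal E-1+D=\dim\theta-1$. It has measure zero. ∎

For the example in the main text, let the logistic hidden neuron have three distinct rates $h^1,h^2,h^3$. The functions $(w,w_0)\mapsto\phi(wh^i+w_0)$ are linearly independent, as one sees by multiplying them by $\exp(-w_0)$ and letting $w_0\to-\infty$. So $R_2$ has rank three for generic output weights. A change of the hidden threshold changes the rates in proportion to $h^i(1-h^i)$. This is not an affine function of $h^i$ on three distinct points, so the hypothesis of (b) holds.

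### Supplementary analysis of the saturating rules (Theorem 2)

In this section, $K$ and the constants in $O(\cdot)$ depend only on $p$, $M$, $\phi$ and the network dimensions. The value of $K$ may change from line to line, and we decrease $\lambda_0$ finitely many times.

**The potentials follow their steady states.** Write Eqs. 7 and 8 as $\tau\dot y=-y+F(y)$. Here $y$ has blocks $y_1,\dots,y_N=u_1,\dots,u_N$ and a last block $y_{N+1}$ containing all the interneurons. Each block of $F$ is $K$-Lipschitz in the earlier blocks and $K\lambda$-Lipschitz in the remaining ones.

Put $\|y\|=\max_j(4KN)^{-j}|y_j|$, with $K\ge1$. The earlier blocks contribute at most $1/4$ to the Lipschitz constant of $F$ in this norm, and the remaining ones contribute $O(\lambda)$. For small $\lambda_0$, the map $F$ is therefore a contraction with factor $1/2$ for all admissible weights.

In particular $\|F(y)\|\le\frac12\|y\|+K$. All steady states and trajectories are thus bounded by $K$. Since $\lambda^{-N}\le\sigma^{-1/2}$, it follows that

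$$|\dot V_k|+|\dot C_k|\le K\sigma^2,\qquad|\dot B_k|\le K\sigma^3,\qquad|\dot W_k|\le K\sigma^5. \tag{S11}$$

During trial $\nu$, let $y^*(t)$ be the steady state for the weights at time $\nu$ and the current stimulus, teacher and noise. Let $t_0$ be the most recent start of a trial or switch of $s$, and put

$$\varepsilon(t)=\exp\!\big(-(t-t_0)/2\tau\big)+\sigma^2 .$$

The map $F$ at the current weights satisfies $\|F(y)-y^*\|\le\frac12\|y-y^*\|+K\sigma^2$. Variation of constants and Gronwall's inequality give

$$|y(t)-y^*(t)|\le K\varepsilon(t),\qquad\int_\nu^{\nu+1}\varepsilon\,dt\le7\sigma^2. \tag{S12}$$

Let $y^+$ and $y^-$ be the *noise-free* steady states with and without the teacher, again for the weights at time $\nu$. Both are determined by $\mathcal F_\nu$, whether or not the teacher goes on to appear. Superscripts $\pm$ denote quantities evaluated at these states, regarded as constant during the trial. By contraction,

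$$|y(t)-y^\pm|\le K(\varepsilon(t)+\sigma), \tag{S13}$$

with the sign chosen according to $s(t)$.

**The teacher has little influence on the inputs to lateral synapses.** Let $\gamma=|g(u_N^+)|$ and $d_k=|u_k^+-u_k^-|$, with $d_0=0$. The steady-state equations give $|q_k^+-q_k^-|\le K(d_k+\lambda d_{k+1})$ and

$$d_k\le Kd_{k-1}+K\lambda(d_k+d_{k+1})\quad(k<N),\qquad d_N\le Kd_{N-1}+\lambda\gamma .$$

Fix $K$ in these two inequalities and take $(2K^2+K)\lambda\le1/2$. If $d_{k-1}\le2K\lambda d_k$, the first gives $d_k\le2K\lambda d_{k+1}$. By induction this holds for all $k<N$, and the second then gives $d_N\le2\lambda\gamma$. Consequently $d_k=O(\lambda^{N-k+1}\gamma)$, and

$$|m_k^+-m_k^-|+|c_k^+-c_k^-|\le K\lambda^{N-k+1}\gamma. \tag{S14}$$

This is one power of $\lambda$ below the scale $\lambda^{N-k}\gamma$ of the error signal in area $k$. The estimate holds for all admissible weights, however badly calibrated.

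**Untaught activity controls the calibration.** The two lateral rules have the form $\dot X=\sigma^2\tanh(h/\sigma)f^T$, with

$$(X,X^\circ,h,f)=(V_k,\,W_{k+1},\,u_k^{\rm I}-z_k,\,\hat r_k)\quad\text{or}\quad(C_k,\,B_k,\,a_k,\,q_k).$$

By Eqs. 12 and S11,

$$\frac{d}{dt}\tfrac12|X^\circ-X|^2\le-\sigma^2\,\big((X^\circ-X)f\big)\cdot\tanh(h/\sigma)+K\sigma^3 .$$

The weights are bounded and $T\ge\sigma^{-5}$. Along every trajectory we therefore have

$$\frac1T\int_0^T\big((X^\circ-X)f\big)\cdot\tanh(h/\sigma)\,dt\le K\sigma. \tag{S15}$$

We now bound the integrand from below. For real $w$ we have $w\tanh(w/\sigma)\ge|w|-\sigma$. So if $h=\kappa e+o$, with $e,o\in\mathbb R^n$ and $\kappa>0$, then

$$e\cdot\tanh(h/\sigma)\ge\frac{|h|_1-n\sigma-|o|_1}{\kappa}\ge|e|_1-\frac{2|o|_1+n\sigma}{\kappa}. \tag{S16}$$

For arbitrary $h$, we also have $e\cdot\tanh(h/\sigma)\ge-|e|_1$.

Consider $V_k$ first. Here $(X^\circ-X)f=m_k(t)$, which is within $K(\varepsilon+\sigma)$ of $m_k^\pm$. While the teacher is absent, Eqs. S1 and S13 give $h=\lambda m_k^-+o$, with $|o|\le\lambda^2|a_{k+1}^-|+K(\varepsilon+\sigma)$. By Eq. S16, the integrand in Eq. S15 is then at least

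$$|m_k^-|_1-K\lambda|a_{k+1}^-|-K(\varepsilon+\sigma)/\lambda .$$

While the teacher is present, Eq. S14 shows that it is at least

$$-|m_k^-|_1-K\lambda^{N-k+1}\gamma-K(\varepsilon+\sigma).$$

Over one trial, the leading terms integrate to $(1-2|I_\nu|)\,|m_k^-|_1$. Since $m_k^-$ is determined by $\mathcal F_\nu$, Eq. 11 bounds the conditional expectation of this quantity below by $(1-2p)|m_k^-|_1$.

Put $\Gamma=\lambda\langle\gamma\rangle+\sqrt\sigma$, and note that $\sigma/\lambda\le\lambda^{N-k}\sqrt\sigma$ for $k\ge1$. Taking expectations in Eq. S15 and dividing by $1-2p>0$ gives

$$\langle m_k^-\rangle\le K\lambda\langle a_{k+1}^-\rangle+K\lambda^{N-k}\Gamma. \tag{S17}$$

Now consider $C_k$, for which $(X^\circ-X)f=c_k(t)$. By Eq. S1,

$$|a_k^--c_k^-|\le K\big(|m_k^-|+\lambda|a_{k+1}^-|\big). \tag{S18}$$

While the teacher is absent, Eq. S16 with $\kappa=1$ shows that the integrand is at least

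$$|c_k^-|_1-K\big(|m_k^-|+\lambda|a_{k+1}^-|+\varepsilon+\sigma\big).$$

While the teacher is present, it is at least $-|c_k^-|_1-K\lambda^{N-k+1}\gamma-K(\varepsilon+\sigma)$. The same averaging gives

$$\langle c_k^-\rangle\le K\langle m_k^-\rangle+K\lambda\langle a_{k+1}^-\rangle+K\lambda^{N-k}\Gamma. \tag{S19}$$

Starting from $a_N^-=0$, apply Eqs. S17, S19 and S18 in turn for $k=N-1,\dots,1$. Then use Eq. S14 to pass to the taught state. The result is

$$\langle a_k^-\rangle+\langle m_k^\pm\rangle+\langle c_k^\pm\rangle\le K\lambda^{N-k}\Gamma\qquad(1\le k<N). \tag{S20}$$

It remains to express $\Gamma$ in terms of the output error. Until the last step of the proof, evaluate $u^0$ and $b$ at the weights at the start of the trial. Propagating the apical inputs forwards gives $|u_N^--u_N^0|\le K\lambda\sum_k|a_k^-|$. Since $d_N\le2\lambda\gamma$ and $g$ is Lipschitz, it follows that $\langle a_N^+-b_N\rangle\le K\Gamma$. In particular $\langle\gamma\rangle\le\langle b_N\rangle+K\Gamma$, and so $\Gamma\le\lambda\langle b_N\rangle+K\lambda\Gamma+\sqrt\sigma$. For small $\lambda_0$ we obtain

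$$\Gamma\le2\Gamma_0,\qquad\langle a_N^+-b_N\rangle\le K\Gamma_0,\qquad\text{where }\Gamma_0=\lambda\langle b_N\rangle+\sqrt\sigma. \tag{S21}$$

**Top-down weights follow the transposed forward weights.** Fix a synapse $B=B_{k,ji}$, and let $\Delta=W_{k+1,ij}-B$. For any quantity $X$ evaluated at $y^*(t)$, let $[X]$ be its value when $\xi_{k,j}=1$ minus its value when $\xi_{k,j}=-1$, with everything else held fixed.

Contraction gives $[y]=O(\sigma)$, so $[\lambda a_l]=O(\lambda\sigma)$ in every area $l$. Proceed upwards through the steady-state equations. We find that $[u_l]=O(\lambda\sigma)$ for $l<k$. In area $k$ we have $[u_{k,j}]=2\sigma+O(\lambda\sigma)$, while the other components of $[u_k]$ are $O(\lambda\sigma)$. The slope $\phi'$ is at least some $\kappa_0>0$ on the bounded range of the potentials. Hence, for a constant $K_0$,

$$[r_{k,j}]\ge\kappa_0\sigma,\qquad\big|[u_{k+1,i}]-W_{k+1,ij}[r_{k,j}]\big|\le K_0\lambda\,[r_{k,j}]. \tag{S22}$$

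Let $H=\operatorname{sign}(\Delta)\max(|\Delta|-K_0\lambda,0)$. This is a 1-Lipschitz function of $\Delta$, and $\frac12H^2$ has derivative $H$ with respect to $\Delta$. Eqs. 12 and S11 give

$$\frac d{dt}\tfrac12H^2\le-\sigma^3H\,\xi_{k,j}(u_{k+1,i}-Br_{k,j})+K\sigma^5 .$$

Since $T\ge\sigma^{-5}$, the time average of $H\,\xi_{k,j}(u_{k+1,i}-Br_{k,j})$ is at most $K\sigma^2$. By Eqs. S11 and S12, this remains true when the weights are replaced by their values at the start of each trial and $y$ is replaced by $y^*$.

After this replacement, average over $\xi_{k,j}$. This sign is independent of $\mathcal F_\nu$, of $I_\nu$ and of the other noise currents. By Eq. S22 the conditional mean is

$$\tfrac12H\big([u_{k+1,i}]-B[r_{k,j}]\big)\ge\tfrac12|H|\,\big(|\Delta|-K_0\lambda\big)[r_{k,j}]\ge\tfrac12\kappa_0\sigma H^2 .$$

Thus $\langle H^2\rangle\le K\sigma$, and so $\langle H\rangle\le K\sqrt\sigma$. Let $H_k$ be the sum of $|H|$ over the top-down synapses of area $k$. At the start of each trial,

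$$|B_k-W_{k+1}'^{\,T}|\le K\lambda+H_k,\qquad\langle H_k\rangle\le K\sqrt\sigma. \tag{S23}$$

**Recursive error propagation.** Put $\tilde a_k=\lambda^{k-N}a_k^+$. Let $\varphi$ be the vector of secant slopes of $\phi$ between $u_k^{{\rm I},+}$ and $u_{k+1}^+$. Eq. S1 becomes

$$\tilde a_k=\lambda^{k-N}c_k^++(1-\lambda)B_k\Big(\varphi\odot\big(\lambda^{k-N}m_k^++\tilde a_{k+1}\big)\Big).$$

All apical potentials are bounded, so $|u_l^\pm-u_l^0|\le K\lambda$ in every area. Together with Eq. S1, this gives $|\varphi-\phi'(u^0_{k+1})|\le K(\lambda+|m_k^+|)$. Moreover $|b_{k+1}|\le K|b_N|\le K$. Subtracting the recursion for $b_k$ in Eq. 10 and using Eq. S23, we obtain

$$|\tilde a_k-b_k|\le K\Big(|\tilde a_{k+1}-b_{k+1}|+\lambda^{k-N}\big(|c_k^+|+|m_k^+|\big)+\lambda|b_N|+H_k\Big).$$

Eqs. S20, S21 and S23 now give $\langle\tilde a_k-b_k\rangle\le K\Gamma_0$ for every $k$, by downward induction.

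Let $a_k^s$ denote $a_k^+$ when $s=1$ and $a_k^-$ when $s=0$. The last bound covers the taught times, and Eq. S20 covers the untaught times. Hence

$$\langle\lambda^{k-N}a_k^s-s\,b_k\rangle\le K\Gamma_0. \tag{S24}$$

**Learning as error backpropagation.** At a noise-free steady state we have $u_k-v_k=\lambda a_k^s$. The update there is

$$G_k=\big(\varphi_k\odot\lambda^{k-N}a_k^s\big)\hat r_{k-1}^T,$$

where $\varphi_k$ contains the secant slopes between $v_k$ and $u_k$. Both $\varphi_k$ and $\hat r_{k-1}$ are bounded, and they are within $K\lambda$ of $\phi'(u_k^0)$ and $\hat r^0_{k-1}$ respectively. This update therefore differs from $G_k^{\rm bp}$ by at most

$$K\,|\lambda^{k-N}a_k^s-s\,b_k|+K\lambda|b_N| .$$

By Eq. S24, the average of this difference is at most $K\Gamma_0$.

Finally, restore the actual potentials and the current weights. By Eqs. S11 and S13, this changes each quantity in Eq. 6 by at most $K\lambda^{-N}(\varepsilon+\sigma)$. The time average of that change is at most $K\lambda^{-N}\sigma\le K\sqrt\sigma$. This proves Theorem 2. ∎

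**Proof of the Corollary.** Since $b_N$ is bounded and $\sqrt\sigma\le\lambda$, Theorem 2 gives $\langle G-G^{\rm bp}\rangle\le K\lambda$. The backprop update is bounded and Lipschitz in $W$. Applying Eq. 12 to both trajectories gives

$$\frac d{dt}|W-W^{\rm bp}|\le\eta\,|G-G^{\rm bp}(W,t)|+K\eta\,|W-W^{\rm bp}| .$$

Gronwall's inequality proves (a).

For (b) we use the envelope argument of Davis and Drusvyatskiy (2019). Let $K_1\ge1$ be a Lipschitz constant of $G^{\rm bp}$, and hence of $\nabla\mathcal L$. Let $\tilde W$ minimize $\mathcal L(Y)+K_1|Y-W|^2$ over admissible $Y$, and call the minimum value $\mathcal M(W)$. Optimality gives $|\nabla_{\rm pr}\mathcal L(\tilde W)|\le2K_1|W-\tilde W|$, and

$$(W-\tilde W)\cdot\nabla\mathcal L(W)\ge\mathcal L(W)-\mathcal L(\tilde W)-\tfrac{K_1}2|W-\tilde W|^2\ge\tfrac{K_1}2|W-\tilde W|^2 .$$

Let $\tilde W_\nu$ correspond to $W(\nu)$. Using it as a candidate in the minimization at time $\nu+1$, and applying Eq. 12, we get

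$$\mathcal M(W(\nu+1))-\mathcal M(W(\nu))\le2K_1\eta\int_\nu^{\nu+1}(W(t)-\tilde W_\nu)\cdot G(t)\,dt .$$

In the integrand, replace $G$ by $G^{\rm bp}$ and then $W(t)$ by $W(\nu)$. These replacements cost at most $K|G-G^{\rm bp}|+K\sigma^5$. Given the past, the expectation of the resulting integral is $-(W(\nu)-\tilde W_\nu)\cdot\nabla\mathcal L(W(\nu))$. Sum over the trials, and use the fact that $\mathcal M$ varies by at most $K$ over the admissible weights. This gives

$$\frac1T\sum_{\nu<T}\mathbb E|W(\nu)-\tilde W_\nu|^2\le K\Big(\lambda+\frac1{\eta T}\Big),$$

which proves (b). ∎

### Supplementary analysis of the threshold (Theorem 3)

Let $J\ne0$ be the gradient of $u^0_{N,1}$ with respect to $r_k$, and let $e_1$ be the first coordinate vector of the output area.

**Two environments that cannot be distinguished.** In the first environment $g\equiv e_1$, and each trial is fully taught or fully untaught according to an independent fair coin $s$. In the second, the threshold weight of the first output neuron is larger by $\lambda$, the teaching current is $g\equiv-e_1$, and the teacher acts when $s=0$. Both environments have duty cycle $1/2$.

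For any rates $r_{N-1}$, the output neurons receive the same drive in both, because

$$W_N\hat r_{N-1}+\lambda s\,e_1=\big(W_N\hat r_{N-1}+\lambda e_1\big)-\lambda(1-s)\,e_1 .$$

Give the two environments the same initial potentials, noise and internal randomness. The mechanism then makes the same observations and produces the same estimate $\tilde b(t)$ in both.

The correct signals in the two environments are

$$s\,\phi'(u^0_{N,1})\,J\qquad\text{and}\qquad-(1-s)\,\phi'(u^0_{N,1}+\lambda)\,J .$$

At every time they differ by at least $\kappa_1|J|$, where $\kappa_1>0$ is the minimum of $\phi'$ on $[u^0_{N,1},u^0_{N,1}+1]$. By the triangle inequality, the two mean errors add up to at least $\kappa_1|J|$. This proves (a), with $c=\kappa_1|J|/2$.

**The linear rule at any duty cycle.** Use the first environment, with each trial taught with probability $p$. The vector $b_k$ is constant and nonzero. Choose a neuron $j$ with $b_{k,j}\ne0$ and any interneuron $i$ of the same area. The rate of this interneuron stays in an interval $[q_{\min},q_{\max}]$ with $q_{\min}>0$.

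By Eq. 3 and the boundedness of $C_k$, the time average of $a_{k,j}q_{k,i}$ tends to zero uniformly over trajectories. Therefore

$$q_{\max}\big\langle\lambda^{k-N}a_k-s\,b_k\big\rangle\ \ge\ \Big|\frac1T\,\mathbb E\int_0^T\big(s\,b_{k,j}-\lambda^{k-N}a_{k,j}\big)q_{k,i}\,dt\Big|\ \ge\ p\,|b_{k,j}|\,q_{\min}-o(1).$$

This proves (b), with $c'=|b_{k,j}|\,q_{\min}/q_{\max}$. ∎
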